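# Long-Run Mediation Analysis by Chained Synthetic Controls: Minimax Rates with a Gaussian Mediator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mediation analysis synthetic control (MASC) needs donors that reproduce the treated unit's mediator both before and after an intervention. I study a known permanent shift in a mediator that has unit effects, time effects and exogenous i.i.d. Gaussian shocks. Suppose the outcome depends on the last $L$ mediator values, and the shift is about $K$ standard deviations of an $L$-period average shock. MASC weights then require a number of donors exponential in $K^2$. I show that polynomially many donors suffice, provided that donors of all latent types occur at the intermediate mediator levels and that pre-intervention outcomes distinguish types. Apart from a moment bound, the outcome may depend arbitrarily on time and on the $L$ mediator values. It has smoothness $s>1$ in a fixed, unobserved, $p$-dimensional type. With $N$ donors and $T\ge(KLN)^{1+\tau}$ pre-intervention periods, $\tau>0$, the minimax root mean squared error for the expected long-run indirect effect has exact order
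$$\min\Big\{1,\ (K/N)^{s/(2s+p)}+K_*(K_*/N)^{s/p}\Big\},\qquad K_*=K/\sqrt{\log T}.$$
A chain of local synthetic controls attains this rate.

## 1 Introduction

Synthetic control (Abadie and Gardeazabal, 2003; Abadie, Diamond and Hainmueller, 2010) learns from pre-intervention outcomes which untreated units resemble a treated one. The idea now covers several treatments (Agarwal, Shah and Shen, 2020) and treatment sequences in low-rank models (Agarwal et al., 2022). Feng (2020), Deaner, Hsiang and Zeleneev (2025) and Athey and Imbens (2025) allow outcomes to depend nonlinearly on a latent type.

Mellace and Pasquini (2019) use synthetic control to split a policy's effect into a direct part and a part that runs through a mediator. Deng, Wei and Ouyang (2026) and Huber and Oberhänsli (2026) study such decompositions by difference-in-differences. MASC asks for a synthetic unit that follows the treated unit's mediator after the intervention as well as before. Its authors observe that this overlap becomes harder to obtain when lagged mediators matter. Yet their motivating question is partly about the long run: how much of California's lasting fall in smoking was due to a permanent rise in cigarette prices?

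The difficulty is that the policy moves the mediator permanently, while donors may experience only transitory shocks. Some donors have always had high prices, but their outcomes cannot be compared with California's. A high-price state that smokes as much as California probably has a stronger taste for smoking.

This paper uses the donors in between. Units with nearby mediator levels can be compared after reweighting their transitory shocks. One can therefore synthesize the treated unit from donors at a slightly higher level, synthesize that synthetic unit from donors one step higher, and continue to the post-intervention level.

I work with a known permanent shift in an exogenous Gaussian mediator with unit and time effects. Outcomes are smooth in a latent type, pre-intervention outcomes distinguish types, and all types are represented at intermediate levels. Under these assumptions:

1. MASC weights exist with probability at most $Ne^{-K^2/8}$.
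2. The chain is consistent for the expected long-run indirect effect if $N\gg K^{1+p/s}$ and $T\gg K^2L\log(NT)$. The dimension $L$ of the mediator history does not enter the exponents.
3. If $T\ge(KLN)^{1+\tau}$, the chain is minimax optimal up to constants. Its biases add up over the links, and in the worst case no estimator can avoid this.

Several ingredients have antecedents. Deryugina and Hsiang (2017) and Zhang, Chen and Giessing (2024) integrate local effects across exposure levels. That approach requires the average local effect at each level to apply to the target population. Here responses may vary with a type that is related to the level. Overlapping blocks are linked in low-rank models by Bishop and Yu (2014), Lei and Ross (2023) and Zheng and Tang (2024). For additive matrices, Chen, Xi and Yu (2024) obtain minimax bounds in which variances add along a path. Torgovitsky (2015) iterates local comparisons to identify a model with a scalar unobservable, and Gelman and Meng (1998) bridge distant distributions through intermediate ones. Within a link, I compare units through inner products with third units, as in Zhang, Levina and Zhu (2017), and favor close donors, as in Abadie and L'Hour (2021). To my knowledge, the analysis of a long chain with nonparametric heterogeneity and the matching lower bound are new.

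Section 2 presents the method and results, Section 3 works through an example, and Section 4 concludes. Proofs are in the appendix.

## 2 The Chained Synthetic Control Method

### 2.1 Notation and theoretical framework

Unit 1 is treated after period $T$, and units $2,\dots,N+1$ are never treated. Throughout, $T\ge4\max\{L,p\}$. Outcomes are observed from period 1 and mediators from period $2-L$. The panel ends by period $2T$.

Let $M_{it}(d)$ be the potential mediator under treatment status $d$, and let $m_{it}(d)=(M_{i,t-L+1}(d),\dots,M_{it}(d))$. The potential outcomes are $Y_{it}^{d,M_{d'}}=Y_{it}(d,m_{it}(d'))$. We observe $M_{1t}(1)$ and $Y_{1t}^{1,M_1}$ for $t>T$. In all other cases we observe $M_{it}(0)$ and $Y_{it}^{0,M_0}$.

**Assumption 1 (mediator).** For a known $\psi>0$,
$$M_{it}(d)=\gamma_t+a_i+\psi d\,1\{t>T\}+\nu_{it},$$
where the $\nu_{it}$ are independent $N(0,\sigma^2)$ variables.

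The time effects $\gamma_t$, the *levels* $a_i$ and $\sigma$ are unknown. An average of $L$ shocks has standard deviation $w=\sigma/\sqrt L$. The size of the policy is indexed by an integer $K\ge3$ with
$$K\le\psi/w\le2K.$$
Write $m_t(u)=(\gamma_r+u+\nu_r)_{r=t-L+1}^t$ for a generic mediator history at level $u$.

Each unit has a fixed, unobserved *type* $\mu_i\in\mathcal U=[0,1]^p$, with $\mu_1\in[1/4,3/4]^p$. Fix $s>1$ and put $\ell=\lceil s\rceil-1$. Let $\|f\|_s$ be the Hölder norm on $\mathcal U$. It bounds the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

**Assumption 2 (outcome).** $Y_{it}(0,m)=g_t(\mu_i,m)+\epsilon_{it}$, where $g_t$ is measurable and
$$E\|g_t(\cdot,m_t(u))\|_s^4\le C_0\qquad\text{for all }t\text{ and all }u\in[a_1-\psi,a_1+2\psi].$$
The $\epsilon_{it}$ are mutually independent and independent of the mediator shocks. They have mean zero and variance at most $C_0$, where $C_0\ge1$.

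The function $g_t$ need not be continuous in $m$, and it may change arbitrarily with $t$. Outcomes under treatment need only have a mean. The untreated outcome equation of Mellace and Pasquini satisfies the condition on $g_t$ for every $s$, if covariates are absorbed into the type and the coefficients and the mediator's fourth moment are bounded. Their mediator equation is more general than Assumption 1.

Define $\kappa_t(\mu,u)=E\,g_t(\mu,m_t(u))$. Fix an observed *long-run* date $t^*\ge T+L$, and let
$$y^d=E\,Y_{1t^*}^{0,M_d}=\kappa_{t^*}(\mu_1,a_1+d\psi),\qquad d=0,1.$$
The expected total, direct and indirect effects on unit 1 are
$$\alpha=EY_{1t^*}-y^0,\qquad\theta=EY_{1t^*}-y^1,\qquad\delta=y^1-y^0.$$
Expectations are over the transitory shocks only.

With lagged effects, MASC requires nonnegative donor weights that sum to one and reproduce $M_{1t}$ for all $1\le t\le t^*$.

**Proposition 1.** *Under Assumption 1, such weights exist with probability at most $Ne^{-K^2/8}$, whatever the donors' levels.*

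### 2.2 Additional assumptions

Let $\mathcal T$ be the last $\lfloor T/4\rfloor$ pre-intervention periods.

**Assumption 3 (outcomes distinguish types).** For all $u\in[a_1,a_1+\psi]$ and $\mu,\mu'\in\mathcal U$,
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\{\kappa_t(\mu,u)-\kappa_t(\mu',u)\}^2\ge c_0|\mu-\mu'|^2.$$

In a linear factor model, this is the usual lower bound on the eigenvalues of the factors' second-moment matrix.

**Assumption 4 (intermediate donors).** Take any interval in $[a_1,a_1+\psi]$ of length $\lambda\psi$, where $1/(2K)\le\lambda\le\sqrt{\log T}/K$, and any cube in $\mathcal U$ of side $r$. At least $\lfloor c_0N\lambda r^p\rfloor$ donors have their level in the interval and their type in the cube.

This assumption replaces MASC's overlap condition. It requires similar types to exist at other levels, although we do not know which donors they are. The mix of types may vary with the level. No donor has to undergo a permanent change.

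Let $\mathcal P$ be the class of models satisfying Assumptions 1–4 for given $(N,T,L,K)$. Unless stated otherwise, positive constants $c,C$ depend only on $(p,s,c_0,C_0)$.

### 2.3 Implementation

Choose a number of links $J$ with $\max\{3,K_*\}\le J\le K$, where $K_*=K/\sqrt{\log T}$. For a large constant $A$, set
$$\eta_0=\sqrt{L\log(NT)/T},\qquad\eta=\eta_0e^{A(K/J)^2},$$
$$h=\max\{A(J/N)^{1/p},\eta^{1/s}\},\qquad b=\max\{h,A(K/N)^{1/(2s+p)}\}.$$

**Groups.** Use the mediators in periods $1,\dots,\lfloor T/2\rfloor$ to compute the unit means $\hat a_i$ and the two-way residual variance $\hat\sigma^2$. Put $\hat w^2=\hat\sigma^2/L$. Let $\mathcal G_0=\{1\}$. For $k=1,\dots,J$, let $\mathcal G_k$ contain the donors with
$$\hat a_j-\hat a_1\in[(k-1)\psi/J,\ k\psi/J).$$
Define two end groups in the same way: $\mathcal F_0$ uses $[0,\psi/K)$ and $\mathcal F_1$ uses $[\psi-\psi/K,\psi)$.

**Reweighting.** To move a set $S$ of one or two units to level $a_1+u$, put $\Delta_i=u-(\hat a_i-\hat a_1)$ for $i\in S$. Give all donors outside $S$ a common value of $\Delta_i$, chosen so that $\sum_i\Delta_i=0$. If $1\notin S$, set $\Delta_1=0$. With $\bar M_{it}$ the mean of unit $i$'s last $L$ mediators, define
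$$\Omega_t(S,u)=\exp\Big\{\hat w^{-2}\sum_i\Delta_i(\bar M_{it}-\hat a_i)-\tfrac12\hat w^{-2}|\Delta|^2\Big\}.$$
The time effects cancel because $\Delta$ sums to zero.

**One link.** A link takes weights $\omega^-$ on an old group and returns weights $\omega$ on a new group. It uses a meeting point $u$ and a reference group $\mathcal R$ disjoint from both. For each unit $j$ in the old or new group, compute the *signature* $\hat z_j=(\hat z_{jl})_{l\in\mathcal R}$, where
$$\hat z_{jl}=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\operatorname{clip}\big(\Omega_t(\{j,l\},u)\,Y_{jt}Y_{lt}\big)$$
and clip is projection onto $[-1/\eta_0,1/\eta_0]$. Let $z^*=\sum_j\omega_j^-\hat z_j$. Given a bandwidth $h$ and a nominal group size $n$, solve the linear program
$$\min_\omega\Big\|\sum_j\omega_j\hat z_j-z^*\Big\|_\infty\tag{2.1}$$
subject to:

- $\sum_j\omega_j=1$, $\sum_j|\omega_j|\le A$ and $\max_j|\omega_j|\le A/(nh^p)$;
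- $\omega_j=0$ whenever $\|\hat z_j-z^*\|_\infty>Ah$;
- $|\sum_j\omega_j\pi(\hat z_j-z^*)|\le Ah^s$ for every monomial $\pi$ of degree $2,\dots,\ell$.

For $s\le2$ the last constraint is empty, and one may also impose $\omega_j\ge0$. Each link is then a synthetic control with convex weights on nearby donors.

**The chain.** Start with weight one on unit 1. For $k=1,\dots,J$, link $\mathcal G_{k-1}$ to $\mathcal G_k$ at $u=(k-1)\psi/J$, with bandwidth $h$ and $n=N/J$. The reference group is $\mathcal G_{k+1}$ if $k<J$, and $\mathcal G_{J-2}$ if $k=J$.

Then make two final links, with bandwidth $b$ and $n=N/K$. Link the weights on $\mathcal G_J$ to $\mathcal F_1$ at $u=\psi$, with reference group $\mathcal G_{J-1}$. Link unit 1 to $\mathcal F_0$ at $u=0$, with reference group $\mathcal G_2$. Call the resulting weights $\omega^1$ and $\omega^0$, and set
$$\hat y^d=\sum_{j\in\mathcal F_d}\omega_j^d\,\Omega_{t^*}(\{j\},d\psi)\,Y_{jt^*},$$
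projected onto $[-C_0,C_0]$. If a step is undefined or infeasible, set $\hat y^d=0$. Finally,
$$\hat\delta=\hat y^1-\hat y^0,\qquad\hat\theta=Y_{1t^*}-\hat y^1,\qquad\hat\alpha=Y_{1t^*}-\hat y^0.$$

### 2.4 Accuracy and limits

**Theorem 1.** *Let Assumptions 1–4 hold, and let $A$ be a sufficiently large constant depending on $(p,s,c_0,C_0)$. For every admissible $J$ and $d=0,1$,*
$$\{E(\hat y^d-y^d)^2\}^{1/2}\le C\left[\Big(\frac KN\Big)^{\frac s{2s+p}}+J\Big(\frac JN\Big)^{\frac sp}+Je^{A(K/J)^2}\sqrt{\frac{L\log(NT)}T}\right].$$
*A bound of the same order holds for the root mean squared error of $\hat\delta$ and for the biases of $\hat\theta$ and $\hat\alpha$.*

With $J=K$, the bound vanishes if $N/K^{1+p/s}\to\infty$ and $K^2L\log(NT)/T\to0$. The estimators $\hat\theta$ and $\hat\alpha$ also contain the treated unit's own noise at $t^*$, which does not average out.

For the remaining results, $c_0$ is sufficiently small and $C_0$ sufficiently large, given $(p,s)$.

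**Theorem 2.** *Fix $\tau>0$ and suppose $T\ge(KLN)^{1+\tau}$. Up to constants that may also depend on $\tau$,*
$$\inf_{\tilde\delta}\sup_{\mathcal P}\{E(\tilde\delta-\delta)^2\}^{1/2}\asymp\min\left\{1,\ \Big(\frac KN\Big)^{\frac s{2s+p}}+K_*\Big(\frac{K_*}N\Big)^{\frac sp}\right\},$$
*where the infimum is over all estimators. The chain attains this rate with $J\asymp1+K_*$. The lower bound needs only $T\ge N$.*

In this regime, uniformly consistent estimation is possible exactly when $N/K\to\infty$ and $N/K_*^{1+p/s}\to\infty$.

The first term is the regression rate of Stone (1980) for the roughly $N/K$ donors near the target level. The second is the cost of carrying a latent type across levels. A model can relabel types slightly at each level without changing the outcome of any donor observed there. These relabelings can all point in the same direction while the response stays smooth in the type. The second term remains even if $\epsilon_{it}=0$.

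The intermediate donors and the long-run date both matter.

**Proposition 2.**

*(a) Fix levels such that an open interval of length $\Gamma w$ inside $(a_1,a_1+\psi)$ contains no donor level. If $NT\le e^{\Gamma^2/8}/16$, every estimator of $\delta$ has root mean squared error at least $c$ in some model with these levels that satisfies Assumptions 1–3.*

*(b) Let $0<k<L$. If $N\le\frac14\exp\{K^2k(L-k)/(8L^2)\}$, the minimax root mean squared error over $\mathcal P$ for the expected indirect effect at date $T+k$ is at least $c$.*

By (a), donors at the treated unit's old and new levels are not enough unless the panel is exponentially large. By (b), the middle of the transition can be exponentially harder than the long run.

## 3 A worked example

Let $p=1$ and $g_t(\mu,m)=\lambda_t(1+\mu)e^{-\bar m}$. Here $\bar m$ is the average log price over $L$ periods and $\mu$ is a taste for smoking. Then $\kappa_t(\mu,u)=\tilde\lambda_t(1+\mu)e^{-u}$ for some $\tilde\lambda_t$. Take $\tilde\lambda_{t^*}=1$, $a_1=0$, $\mu_1=1/4$ and $\psi=0.4$, and spread types evenly at each level. The indirect effect is $-1.25(1-e^{-0.4})\approx-0.41$.

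**Matching high-price donors on outcomes.** A donor with level $0.4$ and type $1.25e^{0.4}-1\approx0.86$ has exactly the treated unit's expected pre-intervention outcomes. Using it gives an expected indirect effect of zero.

**Integrating average local slopes.** This recovers the effect for the average type, $-1.5(1-e^{-0.4})\approx-0.49$.

**Chaining.** At a common level, equal expected outcomes imply equal tastes. Each link therefore preserves the type $1/4$, up to the errors bounded in Theorem 1.

If $\sigma=0.08$ and $L=16$, we may take $K=20$. MASC weights exist with probability at most $Ne^{-50}$, whereas $K^{1+p/s}\approx90$ for $s=2$. This compares orders of magnitude only, since I have not evaluated the constants.

## 4 Conclusions

Under Assumptions 1–4, the long-run effect of a policy can be decomposed even though no donor's mediator ever changes permanently. Donors at intermediate levels reduce the required pool from exponential to polynomial size. For long pre-intervention periods, Theorem 2 gives the exact order of the error.

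The results rely on a known shift and an exogenous Gaussian mediator with additive unit and time effects. The tuning uses $K$, $p$, $s$ and the class constants. I have not derived confidence intervals or the sharp rate for short panels. The lower bound treats types as fixed parameters, so it does not settle the rate when types are randomly sampled.

# Appendix

## A Derivation of the synthetic counterfactuals

This appendix proves Theorem 1. Rescale the mediator so that $w=1$, and put $D=K/J\ge1$. It suffices to bound the root mean squared error by $C(Jh^s+b^s)$. Estimates and targets are bounded. Once $A$ is fixed, we may therefore assume that $Jh^s$ and $b$ are below any fixed positive constant. In particular, $D^2\eta_0$ and $K/N$ are small.

Let $\xi_{it}\sim N(0,1)$ be the mean of unit $i$'s last $L$ shocks. The likelihood ratio for adding $v$ to each of these shocks is $\exp(v\xi_{it}-v^2/2)$. Hence $\partial_u\kappa_t=E[g_t\xi]$, and Assumption 2 gives
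$$\|\kappa_t(\cdot,u)\|_s\le C,\qquad|\partial_u\kappa_t(\mu,u)|\le C,\qquad u\in[a_1-\psi,a_1+2\psi].\tag{A.1}$$
For a link with meeting point $u$, write
$$x(\mu)=(\kappa_t(\mu,a_1+u))_{t\in\mathcal T},\qquad z_l(\mu)=\langle x(\mu),x(\mu_l)\rangle,\quad l\in\mathcal R,$$
where the inner product averages over $\mathcal T$. By (A.1), $\|z_l\|_s\le C$.

Also write $\hat a_i=\bar\gamma+a_i+e_i$, where $e_i$ is an average of mediator shocks, and put $q=\sigma^2/\hat\sigma^2$.

**Lemma 1.** *For large $A$, the following hold with probability at least $1-2/(NT)$.*

*(i) $\max_i|e_i|+|q-1|\le C\eta_0$.*

*(ii) Each donor group of nominal size $n$ has at least $\lfloor c_0nr^p/2\rfloor$ members in every cube in $\mathcal U$ of side $r$.*

*(iii) In every link, $\|\hat z_j-z(\mu_j)\|_\infty\le\eta$ for all units $j$ in the old or new group.*

*Proof.* Gaussian and chi-squared tail bounds give (i) with probability at least $1-1/(NT)$. Condition on the mediators up to period $\lfloor T/2\rfloor$, and suppose (i) holds. Each group contains all donors for which $a_j-a_1$ lies in the middle half of its defining interval. Assumption 4 then gives (ii).

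Since $\sum_i\Delta_i=0$,
$$\Omega_t(S,u)=\phi\prod_i\exp\{q\Delta_i\xi_{it}-q^2\Delta_i^2/2\},\qquad\log\phi=-q\sum_i\Delta_ie_i+\tfrac12q(q-1)|\Delta|^2.\tag{A.2}$$
In every link $\sum_i|\Delta_i|\le CD$, so $\phi=1+O(D^2\eta_0)$. The product in (A.2) is a likelihood ratio. It keeps units independent and moves each $i\in S$ to level $a_i+q\Delta_i=a_1+u+O(D\eta_0)$.

The histories at dates in $\mathcal T$ start after period $T/2$. Thus $X_t=\Omega_t(\{j,l\},u)Y_{jt}Y_{lt}$ satisfies
$$EX_t=\kappa_t(\mu_j,a_1+u)\,\kappa_t(\mu_l,a_1+u)+O(D^2\eta_0),\qquad EX_t^2\le V:=e^{CD^2}.$$
The second bound uses independence across units, Cauchy–Schwarz and Assumption 2.

Clipping changes the mean by at most $V\eta_0$. Within each residue class of $t$ modulo $L$, the clipped variables are independent, and there are at least $cT/L$ of them. By Bernstein's inequality, their average is within $C\sqrt V\eta_0$ of its mean, except with probability $(NT)^{-10}$. Take a union bound over residue classes, pairs and links. The total error is at most $C(V+D^2)\eta_0\le\eta$. ∎

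Lemmas 2–4 are deterministic statements on this event. In them, $h$ denotes the bandwidth of the link in question, which may be $b$. Thus $h$ is small, $h\ge An^{-1/p}$ and $h^s\ge\eta$. Fix $\mu^\circ\in[1/8,7/8]^p$.

**Lemma 2.** *For $\mu\in\mathcal U$, put $v=\mu-\mu^\circ$ and $y=z(\mu)-z(\mu^\circ)$.*

*(a) $\|y\|_\infty\ge c|v|$.*

*(b) For each multi-index $\beta$ with $1\le|\beta|\le\ell$, there is a polynomial $P_\beta$ such that $|v^\beta-P_\beta(y)|\le C|v|^s$ for all $\mu$. Its monomials have degrees between $|\beta|$ and $\ell$, and its absolute coefficients sum to at most $C$.*

*Proof.* (a) Let $v\ne0$ and $H=x(\mu)-x(\mu^\circ)$. Then $c_0|v|^2\le\|H\|^2\le C|v|^2$. Fix a small constant $r\le1/8$. Put $\mu'=\mu$ if $|v|\ge r$, and $\mu'=\mu^\circ+rv/|v|$ otherwise. In the second case, Hölder continuity of the derivative gives
$$x(\mu')-x(\mu^\circ)=(r/|v|)H+O(r^{\min\{s,2\}}).$$
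Since $s>1$, for small $r$ both cases yield
$$\langle H,x(\mu')-x(\mu^\circ)\rangle\ge c_0r|v|/2.$$
By Lemma 1(ii), there are reference types within $Ch$ of $\mu'$ and of $\mu^\circ$. Substituting them in the second argument changes the inner product by at most $Ch|v|$. Since $y_l=\langle H,x(\mu_l)\rangle$, one of the two satisfies $|y_l|\ge c_0r|v|/8$.

(b) By (a), the Jacobian $Z$ of $z$ at $\mu^\circ$ satisfies $\|Zv\|_\infty\ge c|v|$. By Hahn–Banach, $Z$ has a left inverse $Q$ whose rows have $\ell_1$ norm at most $C$. Taylor expansion shows that $Qy$ equals $v$, plus a polynomial in $v$ with degrees $2,\dots,\ell$, plus $O(|v|^s)$. Hence
$$(Qy)^\beta=v^\beta+\sum_{|\beta|<|\beta'|\le\ell}c_{\beta\beta'}v^{\beta'}+O(|v|^s),\qquad|c_{\beta\beta'}|\le C.$$
Solve for $v^\beta$ by downward induction on $|\beta|$. ∎

**Lemma 3.** *There are weights $\omega^\circ$ on the new group, supported on $\|\mu_j-\mu^\circ\|_\infty\le h$, such that $\sum_j\omega_j^\circ P(\mu_j)=P(\mu^\circ)$ for all polynomials $P$ of degree at most $\ell$. They satisfy $\sum_j|\omega_j^\circ|\le C$ and $\max_j|\omega_j^\circ|\le C/(nh^p)$. They are nonnegative if $\ell=1$.*

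*Proof.* Divide $\mu^\circ+[-h,h]^p$ into $k^p$ equal cells, where $k$ is a large constant. By Lemma 1(ii), we can select $n'=\lfloor c_0n(h/k)^p/2\rfloor$ donors from the interior of each cell. For large $A$, $n'\ge1$ and $n'k^p\ge cnh^p$.

Let $U(v)$ be the vector of monomials of degree at most $\ell$, and put $U_j=U((\mu_j-\mu^\circ)/h)$. Let $\Sigma$ be the average of $U_jU_j^\top$ over the selected donors. It is within $C/k$ of the positive definite matrix $\Sigma_0$ obtained from the uniform distribution on $[-1,1]^p$. The weights
$$\omega_j^\circ=U(0)^\top\Sigma^{-1}U_j/(n'k^p)$$
reproduce polynomials and satisfy the bounds. If $\ell=1$, then $U(0)^\top\Sigma_0^{-1}U(v)\equiv1$, so the weights are positive for large $k$. ∎

Say that weights $\omega$ *represent* $\mu$ with accuracy $\varepsilon$ if
$$\Big|\sum_j\omega_jf(\mu_j)-f(\mu)\Big|\le\varepsilon\|f\|_s\qquad\text{for all }f.$$
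The next lemma shows that a link moves the represented type slightly but preserves the accuracy. This prevents errors from growing geometrically along the chain.

**Lemma 4.** *For large $A$, there are constants $B,B'$ such that the following holds for small $h$. Suppose that $\sum_j|\omega_j^-|\le A$ and that $\omega^-$ represents $\mu^\circ$ with accuracy $Bh^s$. Then (2.1) is feasible. Every solution represents, with accuracy $Bh^s$, a point $\mu^+$ satisfying $|\mu^+-\mu^\circ|\le B'h^s$.*

*Proof.* We choose $A$ first, then $B$, and then the upper limit on $h$. Put $o=z^*-z(\mu^\circ)$ and $\rho=\|o\|_\infty$. By Lemma 1(iii), $\rho\le(CB+A)h^s$. Since $s>1$, for small $h$ we have
$$\rho\le h,\qquad\rho^2\le h^s.\tag{A.3}$$
Write $\hat r_j=\hat z_j-z^*$ and $r_j=z(\mu_j)-z(\mu^\circ)$. Then $\|r_j-\hat r_j-o\|_\infty\le h^s$.

*Feasibility.* On the support of the weights $\omega^\circ$ of Lemma 3, $\|\hat r_j\|_\infty\le Ch$. For a monomial $\pi$ of degree $1,\dots,\ell$, the function $\pi(z(\cdot)-z^*)$ has bounded Hölder norm. Taylor expansion and Lemma 3 give
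$$\sum_j\omega_j^\circ\pi(\hat r_j)=\pi(-o)+O(h^s).$$
By (A.3), this is $O(h^s)$ when the degree is at least two. None of these constants depends on $A$ or $B$. Thus $\omega^\circ$ is feasible for large $A$, and its objective value is at most $\rho+Ch^s$.

*Accuracy.* From here on, constants may depend on $A$ but not on $B$. Let $\omega$ be a solution. Then
$$\Big\|\sum_j\omega_j\hat r_j\Big\|_\infty\le\rho+Ch^s,\qquad\Big\|\sum_j\omega_jr_j\Big\|_\infty\le2\rho+Ch^s.$$
Take $\pi$ of degree $2,\dots,\ell$, expand $\pi(\hat r_j+o)$, and sum against $\omega$. Terms of degree at least two in $\hat r_j$ are $O(h^s)$ by the constraints. The remaining terms are $O(\rho^2+\rho h^s)=O(h^s)$. Hence $\sum_j\omega_j\pi(r_j)=O(h^s)$.

Put $v_j=\mu_j-\mu^\circ$ and $\bar v=\sum_j\omega_jv_j$. On the support of $\omega$, Lemma 2(a) gives $|v_j|\le Ch$. Lemma 2(b) then gives
$$|\bar v|\le C(\rho+h^s),\qquad\sum_j\omega_jv_j^\beta=O(h^s)\quad(2\le|\beta|\le\ell).$$
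Let $\mu^+=\mu^\circ+\bar v$. By (A.3), $|\bar v|\le Ch$ and $|\bar v|^2\le Ch^s$, so in particular $\mu^+\in\mathcal U$. The first moments of $\omega$ about $\mu^+$ vanish. By binomial expansion, the moments of orders $2,\dots,\ell$ are $O(h^s)$.

Taylor expansion about $\mu^+$ shows that $\omega$ represents $\mu^+$ with accuracy $Ch^s$. This constant does not depend on $B$, so we may take it as $B$. The bound on $\bar v$ then supplies $B'$. ∎

**Proof of Theorem 1.** The initial weights represent $\mu_1$ exactly. Apply Lemma 4 along the chain. Since $Jh^s$ is small, the represented types stay in $[1/8,7/8]^p$. Since $b\ge h$, the lemma also applies to the final links. Thus $\omega^d$ represents, with accuracy $Bb^s$, a point within $C(Jh^s+b^s)$ of $\mu_1$. By (A.1),
$$\Big|\sum_j\omega_j^d\kappa_{t^*}(\mu_j,a_1+d\psi)-y^d\Big|\le C(Jh^s+b^s).\tag{A.4}$$

Condition on the pre-intervention data. Since $t^*\ge T+L$, the shocks that enter at date $t^*$ are independent of these data. For $j\in\mathcal F_d$ we have $|\Delta_j|\le2$.

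In (A.2), the product over $i\ne j$ is independent of unit $j$, with mean one and variance at most $C/N$. Replacing it by one changes the unprojected estimator by at most $C/\sqrt N$ in $L^2$, because $\sum_j|\omega_j^d|\le A$.

What remains is a sum of independent terms. Its mean is within $C\eta_0$ of the sum in (A.4), and its variance is at most
$$C\sum_j(\omega_j^d)^2\le\frac{CK}{Nb^p}\le Cb^{2s}.$$
The exceptional event of Lemma 1 adds at most $C/\sqrt{NT}$ to the root mean squared error. Since $N^{-1/2}\le b^s$ and $\eta_0\le h^s$, the bound for $\hat y^d$ follows. The claims for $\hat\delta$, $\hat\theta$ and $\hat\alpha$ follow from their definitions. ∎

## B Derivation of the minimax rate

This appendix proves Theorem 2.

**Upper bound.** Take $J=\min\{K,\max\{3,\lceil A'K_*\rceil\}\}$ for a large constant $A'$. Then $e^{A(K/J)^2}\le e^AT^{A/A'^2}$. Since $KLN\le T^{1/(1+\tau)}$, the third term in Theorem 1 is at most $C\sqrt{K/N}$. The second term is at most $CN^{-s/p}+CK_*(K_*/N)^{s/p}$.

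If $K\le N$, both $\sqrt{K/N}$ and $N^{-s/p}$ are at most $(K/N)^{s/(2s+p)}$. Together with boundedness of the error, this gives the upper bound.

**A baseline model.** For the lower bounds I use Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2). If two data distributions are within total variation distance $1/2$, then under one of them any estimator has root mean squared error at least a quarter of the distance between the two targets. A Kullback–Leibler divergence of at most $1/2$ is sufficient for this.

Set $w=1$, $\psi=K$, $\gamma_t=0$, $a_1=0$ and $\mu_1=(1/2,\dots,1/2)$. Let the $\epsilon_{it}$ be standard normal, and let outcomes under treatment be zero. Let $g_t(\mu,m)=g_t(\mu)$ be a coordinate of $\mu$. The coordinate cycles with $t$, and is the first one at $t^*$. Then $\delta=0$, and Assumptions 1–3 hold.

The donors follow a digit-reversal design of van der Corput type. Write $i\in\{0,\dots,N-1\}$ in base $2^p$. Identify its digits $d_0,d_1,\dots$ with their binary expansions in $\{0,1\}^p$, so that the digit 1 is $\mathbf e=(1,0,\dots,0)$. Give donor $i+2$ the level $Ki/N$ and the type
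$$v(i)=\sum_{k\ge0}2^{-k-1}d_k.$$
Any $2^{pm}$ consecutive indices place exactly one type in each half-open dyadic cube of side $2^{-m}$. Every cube of side $r$ contains a dyadic cube of side at least $r/4$. Assumption 4 follows.

**The first term.** Let $b_0=\min\{1,K/N\}^{1/(2s+p)}$. Let $f$ be smooth and supported in $[-1,1]^p$, with $f(0)=1$. For a small constant $\varepsilon_0$, add to $g_{t^*}$ the function
$$\varepsilon_0b_0^s\,f\big((\mu-\mu_1)/b_0\big)\,1\{\bar m\ge K\},$$
where $\bar m$ is the mean of the mediator history. The new model lies in $\mathcal P$, and its indirect effect is at least $\varepsilon_0b_0^s/4$.

Each interval of levels of length one contains at most $C(Nb_0^p/K+1)$ donors with $\|\mu_j-\mu_1\|_\infty\le b_0$. Summing Gaussian tail probabilities over these intervals bounds the Kullback–Leibler divergence by
$$C\varepsilon_0^2b_0^{2s}(Nb_0^p/K+1)\le C\varepsilon_0^2.$$
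The minimax error is therefore at least $cb_0^s$. This completes the proof if $N<K$, so assume $N\ge K$.

**The second term.** Put $\Lambda=4\sqrt{\log T}$. Let $R=2^{pm}$ be the smallest power of $2^p$ with $RK/N\ge2\Lambda$. Then $R\asymp N/K_*$. If $N<4^pR$, then $K_*\le C$ and the first term dominates. Assume therefore that $N\ge4^pR$.

*Step 1: blocks.* Block $k$ consists of the indices $kR,\dots,(k+1)R-1$. Its central level is $u_k=(k+\frac12)RK/N$. Every unit outside this block, including unit 1, has its level at distance at least $\Lambda$ from $u_k$.

The types in block $k$ lie in $2^{-m}(\mathbb Z^p+v(k))$. Writing $\mu^{(1)}$ for the first coordinate, the fractional part of $2^m\mu^{(1)}$ therefore lies

- in $[0,1/4)$ if $k\equiv0\pmod{4^p}$;
- in $[1/2,3/4)$ if $k\equiv1\pmod{4^p}$.

*Step 2: relabeling.* Let $\chi:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 0 on $[0,1/4]$ and to 1 on $[1/2,3/4]$. Let $\zeta:\mathbb R^p\to[0,1]$ be smooth, supported in the interior of $\mathcal U$, and equal to 1 on $[1/4,3/4]^p$. Set
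$$\varepsilon=\varepsilon_02^{-ms},\qquad S=\min\{\lfloor N/(4^pR)\rfloor,\lfloor2^{ms}\rfloor\}.$$
For $d=0,1$, let $n_d(u)$ count the centers $u_k\le u$ with $k=4^pr+d$ and $0\le r<S$. Define
$$\Phi_u(\mu)=\mu+\varepsilon\zeta(\mu)\Big[n_0(u)\,\chi(2^m\mu^{(1)})+n_1(u)\{1-\chi(2^m\mu^{(1)})\}\Big]\mathbf e.$$
By Step 1, the jump of $u\mapsto\Phi_u$ at $u_k$ vanishes at every type in block $k$.

Since $n_0-n_1\in\{0,1\}$, the bracket equals $n_1$ or $n_1+\chi$. Hence, uniformly in $u$,
$$\|\Phi_u-\mathrm{id}\|_s\le C\varepsilon(S+2^{ms})\le C\varepsilon_0.$$
For small $\varepsilon_0$, $\Phi_u$ is a bijection of $\mathcal U$, and both $\Phi_u-\mathrm{id}$ and $\Phi_u^{-1}-\mathrm{id}$ are $\frac12$-Lipschitz. Repeated differentiation of $\nabla\Phi_u^{-1}=(\nabla\Phi_u)^{-1}\circ\Phi_u^{-1}$ gives $\|\Phi_u^{-1}\|_s\le C$.

*Step 3: the alternative model.* Keep the levels. Give unit $j$ the type $\tilde\mu_j=\Phi_{a_j}(\mu_j)$, so that $\tilde\mu_1=\mu_1$. Let the response of type $\mu$ to a history with mean $\bar m$ be $g_t(\Phi_{\bar m}^{-1}(\mu))$.

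Assumption 2 holds by Step 2. Assumption 3 holds because any average of the maps $\Phi_u^{-1}$ differs from the identity by a $\frac12$-Lipschitz map.

An interval in Assumption 4 has length at most $\sqrt{\log T}$, so it contains at most one center. It therefore has a subinterval of a third of its length on which $\Phi_u$ is a single map. Under that map, the preimage of a cube of side $r$ contains a cube of side $cr$. Thus Assumption 4 holds as well.

*Step 4: the data agree.* Use the same shocks in both models. Suppose $|\xi_{jt}|<\Lambda$. The only center that can separate $a_j$ from $a_j+\xi_{jt}$ is that of $j$'s own block, and the jump there vanishes at $\mu_j$. Hence
$$\Phi_{a_j+\xi_{jt}}^{-1}(\tilde\mu_j)=\mu_j,$$
and the untreated outcome is the same in both models. Mediators and treated outcomes also agree. Since $N\le T$, the two data sets differ with probability at most $4T(N+1)e^{-\Lambda^2/2}\le8T^{-6}<1/2$.

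*Step 5: the effects differ.* The first coordinate of $\Phi_u^{-1}(\mu_1)$ always lies in $[\frac12-S\varepsilon,\frac12]$. It equals $\frac12$ for $u<\Lambda$, and $\frac12-S\varepsilon$ for $u>K-\Lambda$. The indirect effect in the alternative model therefore has absolute value at least
$$S\varepsilon/2\ge c\min\{1,(N/R)R^{-s/p}\}\ge c\min\{1,K_*(K_*/N)^{s/p}\}.$$
The two-point inequality gives the second term. The larger of the two lower bounds is at least half their sum, which proves Theorem 2. ∎

## C Proofs of the propositions

**Proposition 1.** Let $H_i$ be unit $i$'s average mediator shock over the $L$ periods ending at $t^*$, minus its average over periods $1,\dots,T$. Average the MASC constraints over each of these two sets of periods and subtract. The levels and time effects cancel, leaving
$$\psi+H_1=\sum_{j\ge2}\omega_jH_j\le\max_{j\ge2}H_j.$$
Each $H_j-H_1$ is a centered Gaussian variable with variance $2\sigma^2(1/L+1/T)\le4w^2$. A union bound gives probability at most $Ne^{-\psi^2/(8w^2)}\le Ne^{-K^2/8}$. ∎

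**Proposition 2(a).** Use the baseline response and treated type of Appendix B, with the given levels and any donor types. Let $u_0$ be the midpoint of the empty interval. Form the alternative model of Step 3 from
$$\Phi_u(\mu)=\mu+\varepsilon_0\zeta(\mu)\,1\{u\ge u_0\}\,\mathbf e.$$
Both models satisfy Assumptions 1–3. Their data agree unless some untreated history has its mean on the opposite side of $u_0$ from the unit's level. This has probability at most $4NTe^{-\Gamma^2/8}\le1/4$. The indirect effects differ by at least $\varepsilon_0(1-2e^{-\Gamma^2/8})\ge\varepsilon_0/2$. Apply the two-point inequality. ∎

**Proposition 2(b).** In the baseline model, consider the mean of the last $k$ entries of a history minus the mean of its other $L-k$ entries. Add to $g_{T+k}$ the indicator that this contrast exceeds $\psi/2$. The new model lies in $\mathcal P$.

The contrast is Gaussian with variance $L^2/\{k(L-k)\}$. Its mean is zero without the policy and $\psi=K$ with it. In either case, it falls on the opposite side of $\psi/2$ from its mean with probability at most
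$$\exp\{-K^2k(L-k)/(8L^2)\}\le1/(4N).$$
The data therefore change with probability at most $1/4$, while the indirect effect at $T+k$ changes by at least $1/2$. Apply the two-point inequality. ∎
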